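# Poisson subsampling for generalized estimating equations with dimension proportional to the subsample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson subsampling makes generalized estimating equations affordable for large longitudinal data sets. With $p$ covariates and expected subsample size $r$, the subsample estimator is known to be asymptotically normal when $p^3/r\to0$. We prove that normality persists when $p$ is a small constant multiple of $r$. For linear or bounded smooth estimating functions, every contrast satisfies a Berry–Esseen bound about a deterministic center. No penalty, convexity or independence among the covariates is needed, and $4+\epsilon$ moments in each direction suffice. When $p=o(r)$, the sandwich variance is correct and the usual intervals are valid for all but a vanishing fraction of the coefficients. Under the original conditions, the original conclusion holds for all contrasts when $p^2/r\to0$. Examples show that these three orders of growth and the moment exponent cannot be improved.

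## 1 Introduction

Repeated measurements on the same individuals arise throughout medicine, economics and survey research. The generalized estimating equations (GEE) of Liang & Zeger (1986) are the standard way to fit marginal models to such data. Xie & Yang (2003) and Balan & Schiopu-Kratina (2005) developed the theory for a fixed number $p$ of covariates. Wang (2011) let $p$ grow with the number $n$ of individuals and proved asymptotic normality when $p^3/n\to0$.

When $n$ is very large, the equations can be solved on a weighted subsample. Ma et al. (2015) studied leverage sampling, Wang et al. (2018) derived optimal probabilities for logistic regression, and Yu et al. (2022) treated Poisson sampling for quasi-likelihood. Li, Zhang & Yuan (2025) carried this approach to GEE. Their main theorem (their Theorem 2.2) requires $p^3/r\to0$, where $r$ is the expected subsample size. This is restrictive, since the purpose of subsampling is to keep $r$ small. Their simulations have $p\ge30$ and $r\le1000$.

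For full samples, Portnoy (1988), He & Shao (2000) and Gauss & Nagler (2024) obtained normality up to roughly $p=\sqrt n$. Lin et al. (2024) reached roughly $p=n^{2/3}$ for light-tailed Z-estimators after removing a bias. Chang & Kuchibhotla (2026) reached $p\log^2n=o(n)$ with a debiased linear regression estimator.

For $p$ proportional to $n$, El Karoui et al. (2013), El Karoui (2018) and Sur & Candès (2019) analyzed convex M-estimators with designs built from independent coordinates. Lei et al. (2018) treated fixed designs with smooth errors. The closest result to ours is that of Louart (2026), a quantitative central limit theorem for regularized M-estimators under more general designs. These results concern minimizers of a loss. A GEE with a nonlinear link and a nondiagonal working correlation is in general not a gradient. Its summands are not monotone, and there is no penalty to supply curvature.

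This paper makes three contributions.

(i) We prove a Berry–Esseen bound for the subsample GEE estimator in the range $p\le\kappa_0r$, under finite moments and with response-dependent probabilities.

(ii) We bound its bias and the error of the sandwich variance. We also replace $p^3/r\to0$ by $p^2/r\to0$ in the original theorem, without the additional conditions used in (i).

(iii) We show that the growth conditions and the moment condition are sharp.

Section 2 states the results for general probabilities. Section 3 applies them to the two-step optimal algorithm, and Section 4 gives the examples. All proofs are in the Appendix.

## 2 Poisson subsampling for generalized estimating equations

### 2.1 Generalized estimating equations

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent. The matrix $X_i=(x_{i1},\dots,x_{im})^T\in\mathbb R^{m\times p}$ may be fixed or random, and $m$ is fixed. Assume $E(Y_i\mid X_i)=\mu(X_i\beta_0)$, with $\mu$ applied coordinatewise. For a working correlation matrix $\bar R$ and $A(\eta)=\operatorname{diag}\{\dot\mu(\eta_j)\}$, put
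$$\psi(\eta,y)=A^{1/2}(\eta)\bar R^{-1}A^{-1/2}(\eta)\{y-\mu(\eta)\}.$$
The full-data estimator solves $\sum_iX_i^T\psi(X_i\beta,Y_i)=0$. We write $\psi_i(t)=\psi(X_i\beta_0+t,Y_i)$, $\psi_i=\psi_i(0)$ and $A_i=A(X_i\beta_0)$.

### 2.2 The subsample estimator

Individual $i$ is selected ($\delta_i=1$) with probability $\pi_i=\pi_i(X_i,Y_i)$, and the triples $(X_i,Y_i,\delta_i)$ are independent. The estimator $\tilde\beta$ solves
$$S_r(\beta)=\frac1n\sum_{i=1}^n\frac{\delta_i}{\pi_i}X_i^T\psi(X_i\beta,Y_i)=0.\tag{2.1}$$
The sandwich matrix is $\Sigma=H^{-1}MH^{-1}$, where
$$H=\frac1n\sum_iE\big(X_i^TA_i^{1/2}\bar R^{-1}A_i^{1/2}X_i\big),\qquad M=\frac1{n^2}\sum_iE\big(\pi_i^{-1}X_i^T\psi_i\psi_i^TX_i\big).$$
Li, Zhang & Yuan write $M$ without the expectation. We use the variance of $S_r(\beta_0)$ itself, which is the role the matrix plays in their proof.

Limits are taken as $r\to\infty$. The constants $K\ge1$ and $s\in(2,4]$ below are fixed.

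- **(C1)** $\|X_i\|\le K\sqrt p$ and $\|n^{-1}\sum_iEX_i^TX_i\|\le K$.
- **(C2)** The eigenvalues of $\bar R$, $H$ and $rM$ are at least $1/K$.
- **(C3)** $E(\|\psi_i\|^s\mid X_i)\le K$.
- **(C4)** $\pi_i\ge r/(Kn)$ and $\sum_iE\pi_i\le Kr$.
- **(C5)** Within distance 1 of every $x_{ij}^T\beta_0$, we have $1/K\le\dot\mu\le K$ and $|\ddot\mu|,|\dddot\mu|\le K$.
- **(C6)** $n^{-1}\sum_iE\|X_iu\|^{2s}\le K$ for all unit vectors $u$, and $E\pi_i\le1/2$.
- **(C7)** One of the following holds.
  - *Linear case:* $\mu(\eta)=\eta$. We then put $\ell_i=1$.
  - *Bounded case:* there are $\ell_i=\ell_i(X_i,Y_i)\ge1$ with $E(\ell_i\mid X_i)\le K$ and $\pi_i\ge\ell_ir/(Kn)$, such that $\psi_i(\cdot)$ and its first three derivatives are bounded by $K\ell_i$ on $\mathbb R^m$.

Conditions (C1)–(C5) are those of Li, Zhang & Yuan, written to allow random covariates. The bounds on $\dot\mu$ and $M$ that their proofs use are made explicit. Condition (C6) permits discrete covariates and arbitrary dependence among coordinates.

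The bounded case contains the logit link under working independence, with $\ell_i=1$. It also contains any working correlation and any $C^4$ link with $\dot\mu>0$, if $|x_{ij}^T\beta_0|\le K$ and the predictors are clipped. Clipping means that $\psi$ is evaluated at $\vartheta(\eta)$, where $\vartheta$ acts coordinatewise, is smooth and bounded with bounded derivatives, and is the identity on $[-K-1,K+1]$. It changes neither $H$, $M$ nor the root in Theorem 2.1. For bounded responses one takes $\ell_i=1$. The choice $\ell_i=1+\|Y_i\|$ allows responses up to order $n/r$.

**Theorem 2.1.** *Assume (C1)–(C5) and $p^2/r\to0$. With probability tending to one, (2.1) has a root with $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/r})$. For any unit vectors $c=c_n$,*
$$c^TM^{-1/2}H(\tilde\beta-\beta_0)\xrightarrow{d}N(0,1).\tag{2.2}$$
*This remains true if (2.1) uses an estimate $\tilde R$ with $\|\tilde R^{-1}-\bar R^{-1}\|=O_p(\sqrt{p/r})$.*

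The next theorem is our main result. From here on $\bar R$ is fixed, or is estimated from a pilot as in Section 3.

**Theorem 2.2.** *Assume (C1)–(C4), (C6) and (C7). There are $\kappa_0,\varrho,C>0$ depending only on $(K,m,s)$, and $\alpha>0$ depending only on $s$, such that the following holds whenever $p\le\kappa_0r$.*

*With probability at least $1-Cr^{-2}$, (2.1) has exactly one root $\tilde\beta$ with $\|\tilde\beta-\beta_0\|\le\varrho$, where $\varrho=\infty$ in the linear case. There are a deterministic vector $b$ and a deterministic matrix $\Sigma^*$, with $C^{-1}I\preceq r\Sigma^*\preceq CI$, such that*
$$\sup_{\|c\|=1}\ \sup_x\left|P\left\{\frac{c^T(\tilde\beta-\beta_0-b)}{(c^T\Sigma^*c)^{1/2}}\le x\right\}-\Phi(x)\right|\le Cr^{-\alpha}.$$

Let $\tilde J=-\partial S_r(\tilde\beta)/\partial\beta^T$, and define the sandwich estimate
$$\hat\sigma_c^2=n^{-2}\sum_i\delta_i\pi_i^{-2}\{c^T\tilde J^{-1}X_i^T\psi(X_i\tilde\beta,Y_i)\}^2 .$$

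**Theorem 2.3.** *Under the conditions of Theorem 2.2,*
$$\|b\|\le Cp/r,\qquad r\|\Sigma^*-\Sigma\|\le C\sqrt{p/r}.$$
*If $p=o(r)$, then $\hat\sigma_c^2/(c^T\Sigma c)\to1$ in probability for any unit vectors $c=c_n$.*

Let $\Delta(c)$ be the Kolmogorov distance between $c^T(\tilde\beta-\beta_0)/(c^T\Sigma c)^{1/2}$ and $N(0,1)$. The statistic in (2.2) is of this form, in the direction $HM^{-1/2}c$.

**Corollary 2.4.** *Under the same conditions, every orthonormal basis $c_1,\dots,c_p$ satisfies*
$$\frac1p\sum_{j=1}^p\Delta(c_j)\le C\big(r^{-\alpha}+\sqrt{p/r}\big).$$
*If $p=o(r)$ and $\|c\|=1$, then $\Delta(c)\to0$ if and only if $\sqrt r\,c^Tb\to0$.*

Thus, for $p=o(r)$, the only obstruction to the classical statement is the single vector $b$. In particular, the intervals $c_j^T\tilde\beta\pm1.96\,\hat\sigma_{c_j}$ have asymptotically correct coverage for all but $o(p)$ indices $j$.

## 3 Optimal Poisson subsampling

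### 3.1 Two-step algorithm

The following is the algorithm of Li, Zhang & Yuan with three changes. The pilot is set aside, the probabilities are capped at $1/2$, and the shrinkage term carries the factor $\ell_i$. Fix $\rho\in(0,1)$.

**Algorithm 1.**

- **Step 1:** From a pilot independent of the $n$ individuals, compute $\hat\beta$, $\hat H$, $\bar R$ and a normalizing constant $\hat\Psi>0$. Put $\hat h_i=\|\hat H^{-1}X_i^T\psi(X_i\hat\beta,Y_i)\|$ for A-optimality. Omit $\hat H^{-1}$ for L-optimality.
- **Step 2:** Solve (2.1) on a Poisson subsample drawn with
$$\pi_i=\min\Big[\frac12,\ \frac rn\Big\{(1-\rho)\frac{\hat h_i}{\hat\Psi}+\rho\ell_i\Big\}\Big].\tag{3.1}$$

**Theorem 3.1.** *Condition on the pilot. Assume the parts of (C1)–(C3), (C6) and (C7) that do not involve $\pi_i$, together with*
$$\ell_i\le\frac n{2r},\qquad\lambda_{\min}\Big(\frac1n\sum_iEX_i^T\psi_i\psi_i^TX_i\Big)\ge\frac1K,\qquad\frac1n\sum_iE\hat h_i\le K\hat\Psi.$$
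*Then Theorems 2.2 and 2.3 and Corollary 2.4 hold conditionally for the probabilities (3.1), with constants that also depend on $\rho$.*

The pilot estimate need not be consistent, and no relation between the pilot size and $r$ is imposed.

### 3.2 Inference in the proportional range

The vector $b$ is the mean of $\tilde\beta-\beta_0$ over an event that is invariant under the reflections below. It therefore vanishes in two situations.

- In the linear case, $b=0$ if the error vector is symmetric given $X_i$ and $\pi_i$ is even in it.
- In either case of (C7), $b_j=0$ if $\beta_{0j}=0$ and changing the sign of the $j$th column of $X_i$ preserves $\pi_i$, $\ell_i$ and the law of $(X_i,Y_i)$.

If the individuals are identically distributed, one may split them into a fixed number $B\ge2$ of equal groups and subsample each by the same rule. By Theorem 2.2, the Student statistic of the $B$ values of $c^T\tilde\beta$, centered at $c^T(\beta_0+b)$, converges to $t_{B-1}$. This requires no formula for $\Sigma^*$.

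## 4 Sharpness of the conditions

The order $p\asymp r$ cannot be exceeded. If $\sum_iE\pi_i=r$ and $p\ge2mr$, the subsample has fewer than $p$ rows with probability tending to one, so (2.1) does not determine $\beta$.

For the other conditions take $m=1$, $r=o(n)$ and $Y_i=x_i^T\beta_0+\varepsilon_i$. The first coordinate of $x_i$ is 1, the others are independent random signs, and $\varepsilon_i$ is independent of $x_i$. Write $\mathbf e_j$ for the coordinate vectors.

- **Case 1:** $\varepsilon_i$ equals $2$ with probability $1/3$ and $-1$ otherwise, and $\pi_i=(r/n)\{(1-\rho)|\varepsilon_i|/E|\varepsilon_i|+\rho\}$. This is (3.1) with an exact pilot, for both criteria.
- **Case 2:** $\varepsilon_i\sim N(0,1)$ and $\pi_i=r/n$.
- **Case 3:** Case 1 is enlarged by $\lfloor n/r\rfloor$ individuals with $x_i=r^{1/4}\mathbf e_1$, the same error law, and $\pi_i=r/n$.

Cases 1 and 2 satisfy (C1)–(C7). For $p\asymp r$, Case 3 satisfies them with the exponent $2s$ in (C6) replaced by 4.

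**Theorem 4.1.** *For a sufficiently small $\kappa_0$ and $p\le\kappa_0r$, the following hold.*

1. *In Case 1, $b_1\ge p/(Cr)$. Hence (2.2) holds for $c=\mathbf e_1$ if and only if $p^2/r\to0$.*
2. *In Case 2, if $p/r\to\kappa>0$, the statistic in (2.2) converges to $N\{0,1/(1-\kappa)\}$ for each $c=\mathbf e_j$ with $j\ge2$.*
3. *In Case 3, if $p/r\to\kappa>0$, no deterministic centering and scaling of $\tilde\beta_1$ converges to $N(0,1)$.*

Part 1 shows that the optimal probabilities themselves create a bias of order $p/r$, even in a correctly specified linear model. The recentering in Theorem 2.2 is therefore necessary for this estimator. We do not give an estimator of $b$, and we have not optimized $\kappa_0$ or $\alpha$.

## Appendix

Write $\kappa=p/r$ and $\theta=\beta-\beta_0$. Let $C$ denote constants depending only on $(K,m,s)$.

We use a standard fact. Suppose $J=-\partial S/\partial\theta^T$ satisfies $h^TJh\ge\lambda\|h\|^2$ on the ball $\|\theta\|\le\varrho$. Then on this ball
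$$\|\theta-\theta'\|\le\|S(\theta)-S(\theta')\|/\lambda.\tag{A.1}$$
If also $\|S(0)\|<\lambda\varrho$, Brouwer's theorem shows that $S$ has exactly one zero there.

The comparison of fits with and without one individual follows El Karoui et al. (2013). The use of such differences in Stein's method follows Chatterjee (2008) and Last et al. (2016). Our main step is Lemma A.5, which replaces the effect of one individual by a deterministic smooth function of $2m$ linear forms.

### A.1 Lemmas

The lemmas assume the conditions of Theorem 2.2. We reduce $\kappa_0\le1$ finitely many times. Since $r\ge1/\kappa_0$, we may take $r$ large.

Call $z=(i,X_i,Y_i)$ a *record* with label $i$, and let $\xi$ be the set of selected records. Let $\nu_i$ be the law of record $i$ restricted to $\{\delta_i=1\}$, and let $\nu=\sum_i\nu_i$. Their masses are at most $1/2$ and $Kr$. Put
$$\omega_z=\frac{r\ell_i}{n\pi_i}\le K,\qquad\phi_z=\frac{\psi_i(\cdot)}{\ell_i},\qquad e_z=1+\|\phi_z(0)\|,\qquad dQ=\frac{\omega_z}r\,d\nu.$$
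The estimating function is
$$S_\xi(\theta)=r^{-1}\sum_{z\in\xi}\omega_zX_z^T\phi_z(X_z\theta).$$
Its negative Jacobian is denoted $J_\xi(\theta)$, and $EJ_\xi(0)=H$. Since $\int g\,dQ=n^{-1}\sum_iE\ell_ig$, unit vectors $u$ satisfy
$$\int\big\{\|X_zu\|^{2s}+e_z^s(1+\|X_zu\|)^s\big\}\,dQ\le C.\tag{A.2}$$
Rosenthal's inequality gives $E\|S_\xi(0)\|^s\le C\kappa^{s/2}$. In the bounded case it also gives $E\|S_\xi(0)\|^4\le C\kappa^2$.

Let $\xi_{-i}$ be $\xi$ without label $i$, and let $\int^*$ run over records whose label is absent from $\xi$. Each label is absent with probability at least $1/2$, independently of the others. Hence, for $g\ge0$,
$$E\!\int^*\!g(z,\xi)\,d\nu\le E\sum_{z\in\xi}g(z,\xi-z)=\sum_iE\!\int g(z,\xi_{-i})\,d\nu_i\le2E\!\int^*\!g(z,\xi)\,d\nu.\tag{A.3}$$
Write $D_zF=F(\xi+z)-F(\xi)$ and $\|g\|_*^2=E\int^*g^2d\nu$. The Efron–Stein inequality and (A.3) give
$$\operatorname{Var}F\le2\|DF\|_*^2.\tag{A.4}$$

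Define $|h|_k=(r^{-1}\sum_{y\in\xi}\omega_y\|X_yh\|^k)^{1/k}$ and $\lambda=1/(2K)$. Call $\xi$ *regular* if, for all $h$ and all $\|\theta\|\le\varrho$,
$$|h|_2\le C_0\|h\|,\qquad h^TJ_\xi(\theta)h\ge\lambda\|h\|^2,\qquad\|S_\xi(0)\|\le\lambda\varrho/4.$$
In the linear case $\varrho=\infty$.

**Lemma A.1.** *For each integer $k\ge1$ there are $C_0,\varrho,C_k$ such that $P(\xi\text{ is not regular})\le C_kr^{-k}$ for all sufficiently small $\kappa$.*

***The proof of Lemma A.1.*** We use Corollary 2 of Tikhomirov (2018). Let $Z_1,\dots,Z_N$ be i.i.d. centered isotropic vectors in $\mathbb R^{p'}$, with $N\ge2p'$ and $\sup_{\|u\|=1}E|u^TZ_1|^q\le B$ for some $q>4$. It states that, with probability at least $1-1/p'$,
$$\Big\|N^{-1}\sum_jZ_jZ_j^T-I\Big\|\le C_q\Big(N^{-1}\max_j\|Z_j\|^2+B^{2/q}\sqrt{p'/N}\Big).$$
Let $[\cdot]_T$ clip each coordinate to $[-T,T]$, and set
$$\mathcal E(\xi)=\sup_{\|u\|=1}r^{-1}\sum_{z\in\xi}\omega_z\|X_zu-[X_zu]_T\|^2.$$

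*Step 1.* We show that for each $\eta>0$ there are $T\ge1/\eta$ and $\kappa_1$ with $P(\mathcal E>\eta)=O(1/r)$ for $\kappa\le\kappa_1$.

It suffices to treat one row $x_z$ of $X_z$, padded with zeros to dimension $p'=\lceil\kappa_1r\rceil$. Since $1-e^{-2a}\ge a$ on $[0,1/2]$, we can couple $\xi$ inside a Poisson process of intensity $2\nu$. Add an independent Poisson process of points with $\omega=1$ and $x$ uniform on $\{\pm1\}^{p'}$, so that the total intensity is $4Kr$. Outside an exponentially small event, the union lies in an i.i.d. sample $(\omega_j,x_j)$ of size $N=\lceil8Kr\rceil$ from the normalized intensity.

With a random sign attached, $\sqrt{\omega_j}x_j$ has covariance $\Gamma$ with $I/2\preceq\Gamma\preceq CI$. Its directional moments of order $2s$ are bounded, and its squared norm is at most $Cp'$. The cited result, applied after whitening, gives
$$\Big\|N^{-1}\sum_j\omega_jx_jx_j^T-\Gamma\Big\|\le C\sqrt{\kappa_1}$$
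with probability at least $1-1/p'$.

By Hoeffding's inequality, at every point $u$ of an $\epsilon$-net of the sphere,
$$N^{-1}\sum_j\omega_j\min\{(x_j^Tu)^2,T^2\}\ge u^T\Gamma u-CT^{-2}-\epsilon,$$
except with probability $(3/\epsilon)^{p'}\exp\{-N\epsilon^2/(CT^4)\}$. Subtracting gives
$$N^{-1}\sum_j\omega_j(|x_j^Tu|-T)_+^2\le C(\sqrt{\kappa_1}+T^{-2}+\epsilon).$$
The square root of the left side is $C$-Lipschitz in $u$, so the bound extends to the sphere. Choose $\epsilon$ and $T$ first, and then $\kappa_1$.

*Step 2.* We amplify the probability as in Hoffmann-Jørgensen (1974). The set function $\mathcal E$ is increasing and subadditive, and is at most $C\kappa$ on a single record. Scan the labels in order, closing a block as soon as its value exceeds $\eta$. Given the past, another block closes with probability $O(1/r)$. If fewer than $k$ blocks close, then $\mathcal E(\xi)\le k(\eta+C\kappa)$. After renaming $\eta$, we have $P(\mathcal E>\eta)=O(r^{-k})$.

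*Step 3.* For $u$ in a $1/4$-net of the sphere of $\mathbb R^p$, put $t_z=[X_zu]_T$. By Bernstein's inequality, all the sums
$$r^{-1}\sum_{z\in\xi}\omega_z\|t_z\|^2,\qquad r^{-1}\sum_{z\in\xi}\omega_zt_z^T\phi_z'(0)t_z$$
are within $\eta$ of their means, except with probability $4\cdot9^p\exp\{-r\eta^2/(CT^4)\}$. This is exponentially small when $\kappa$ is small.

On $\{\mathcal E\le\eta\}$, removing the clipping changes the sums by at most $C\sqrt\eta$. It changes their means by at most $C/T$. A quadratic form is bounded on the sphere by twice its maximum modulus on the net. So all unit $u$ satisfy $|u|_2\le C_0$ and $|u^T\{J_\xi(0)-H\}u|\le C\sqrt\eta$. For small $\eta$ this settles the linear case.

In the bounded case,
$$|u^T\{J_\xi(\theta)-J_\xi(0)\}u|\le\frac Cr\sum_{z\in\xi}\omega_z\|X_zu\|^2\min(1,\|X_z\theta\|)\le C(\eta+T\|\theta\|).$$
Take $\eta$ small and $\varrho=\eta/T$.

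Finally, we use Talagrand's inequality (Klein & Rio 2005). If $Z$ is a supremum of sums of independent centered terms bounded by $B$, each sum having variance at most $\sigma^2$, then
$$P\{Z>2EZ+C(\sigma\sqrt x+Bx)\}\le e^{-x}.$$
For $Z=\|S_\xi(0)\|$ we have $EZ\le C\sqrt\kappa$ and $\sigma,B\le Cr^{-1/2}$. Take $x=r^{1/4}$. ∎

For regular $\xi$ and $\|a\|\le\lambda\varrho/4$, let $\theta(\xi;a)$ be the zero of $S_\xi+a$ in the ball. Fix a unit vector $c$, and from now on write
$$\theta=\theta(\xi;0),\qquad G=J_\xi(\theta)^{-1},\qquad v=G^Tc,\qquad F=\sqrt r\,c^T\theta.$$
Then $\|G\|\le C$ and $\|\theta\|\le C\|S_\xi(0)\|$. Also put
$$U_z=\frac{GX_z^T}{\sqrt r},\qquad L_z=\frac{X_zGX_z^T}r,\qquad\Lambda[h]=\frac1{2r}\sum_{y\in\xi}\omega_y(X_yv)^T\phi_y''(X_y\theta)[X_yh,X_yh].$$
Let $\Lambda_z$ be the symmetric $m\times m$ matrix with $f^T\Lambda_zf=\Lambda[U_zf]$. Define further:

- in the bounded case, $V=|v|_4$, $\chi_z=\sup_{\|f\|\le1}|U_zf|_4$ and $\gamma_z=1$;
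- in the linear case, $V=\chi_z=0$ and $\gamma_z=e_z+\|X_z\theta\|$.

For irregular $\xi$ we set $\theta(\xi;a)=0$ and $G=0$. The quantities in Theorem 2.2 are
$$b=E\theta,\qquad\Sigma^*=\operatorname{Cov}\theta.$$

If the label of $z$ is absent, call the pair $(\xi,z)$ regular when both $\xi$ and $\xi+z$ are. By (A.3), Cauchy–Schwarz and Lemma A.1, irregular pairs have $P\otimes\nu$ measure $O(r^{1-k/2})$. Every function we integrate over them is at most a fixed power of $r$ times $(1+\|S_\xi(0)\|+\omega_ze_z)^2$. By Hölder's inequality with exponent $s/2$, we can fix $k=k(s)$ so that they contribute $O(r^{-3})$. We omit these contributions below.

**Lemma A.2.** *Let $\xi$ be regular and $h=\theta(\xi;a)-\theta$. In the linear case $h=Ga$. In the bounded case,*
$$\|h-Ga\|\le C|Ga|_4^2,\qquad|c^Th-v^Ta-\Lambda[Ga]|\le CV|Ga|_4^3.\tag{A.5}$$
*In both cases $\|L_z\|\le C\kappa$, $\|\Lambda_z\|\le C\chi_z^2$ and $\int\chi_z^{2s}dQ\le C\kappa^s$.*

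***The proof of Lemma A.2.*** Write $S_\xi(\theta+h')=-G^{-1}h'+\mathcal R(h')$. In the linear case $\mathcal R=0$. In the bounded case, Taylor's formula and Cauchy–Schwarz give
$$\|\mathcal R(h')\|+|\Lambda[h']|\le C|h'|_4^2.$$
Since $S_\xi(\theta+Ga)-S_\xi(\theta+h)=\mathcal R(Ga)$, the first bound follows from (A.1).

Next, $c^Th=v^Ta+v^T\mathcal R(h)$. Put $g=h-Ga$. The first-order Taylor remainder of $\phi_y$ at displacement $t$ has derivative at most $C\min(1,\|t\|)$. Its values at $X_yh$ and $X_yGa$ therefore differ by at most $C(\|X_yGa\|\|X_yg\|+\|X_yg\|^{3/2})$. By Hölder's inequality,
$$|v^T\{\mathcal R(h)-\mathcal R(Ga)\}|\le CV\big(|Ga|_4|g|_2+|g|_2^{3/2}\big)\le CV|Ga|_4^3.$$
The bound on third derivatives gives $|v^T\mathcal R(Ga)-\Lambda[Ga]|\le CV|Ga|_4^3$, which proves (A.5).

The bounds on $L_z$ and $\Lambda_z$ are immediate. Finally, $\chi_z^4\le r^{-3}\sum_y\omega_y\|X_yGX_z^T\|^4$. By Minkowski's inequality and (A.2), its $L^{s/2}(Q)$ norm is at most $Cr^{-3}\sum_y\omega_y\|X_y\|^4$. This is at most $C\kappa^2$ by (C1), because $r^{-1}\sum_y\omega_y\|X_y\|_F^2\le C_0^2p$. ∎

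A superscript $z$ means evaluation at $\xi+z$. Put
$$d_z=\theta^z-\theta,\qquad f_z=\phi_z(X_z\theta^z),\qquad a_z=\omega_zX_z^Tf_z/r.$$

**Lemma A.3.** *For regular pairs, $\|f_z\|\le C\gamma_z$ and*
$$\|d_z\|\le\frac{C\omega_z\gamma_z\sqrt p}r,\qquad\|d_z-Ga_z\|\le\frac{C\omega_z\chi_z^2}r,\qquad\|v^z-v\|\le\frac{C\omega_z}{\sqrt r}(\|X_zv\|+V\chi_z).\tag{A.6}$$
*Moreover $EV^4\le C$. For every regular $\xi$ and every unit $u$, integrating over regular pairs,*
$$\int^*\Big|\frac{r\,u^Td_z}{\omega_z}\Big|^sdQ\le C(1+\|\theta\|)^s,\qquad\int^*|u^T(v^z-v)|^2d\nu\le\frac{C(1+V^2)}{\sqrt r}.\tag{A.7}$$

***The proof of Lemma A.3.*** We have $\theta^z=\theta(\xi;a_z)$. In the linear case, $f_z=\phi_z(X_z\theta)-\omega_z\bar R^{-1}L_zf_z$, so $\|f_z\|\le C\gamma_z$ for small $\kappa$. In the bounded case this bound is trivial, and $|Ga_z|_4\le C\omega_z\chi_z/\sqrt r$.

The first two bounds in (A.6) now follow from (A.1) and Lemma A.2. They imply
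$$|r\,u^Td_z/\omega_z|\le C(\gamma_z\|X_zG^Tu\|+\chi_z^2),$$
which gives the first bound in (A.7).

Let $\mathcal D=J_\xi(\theta)-J_{\xi+z}(\theta^z)$ and $B_y=\phi_y'(X_y\theta^z)-\phi_y'(X_y\theta)$. Then $v^z-v=(G^z)^T\mathcal D^Tv=G^T\mathcal D^Tv^z$, and
$$g^T\mathcal Dh=\frac{\omega_z}r(X_zg)^T\phi_z'(X_z\theta^z)X_zh+\frac1r\sum_{y\in\xi}\omega_y(X_yg)^TB_yX_yh.\tag{A.8}$$
In the linear case $B_y=0$. Otherwise
$$\|B_y\|\le C\min(1,\|X_yd_z\|)\le C\{\|X_yGa_z\|+\|X_y(d_z-Ga_z)\|^{1/2}\}.$$
By (A.5), it follows that $(r^{-1}\sum_y\omega_y\|B_y\|^4)^{1/4}\le C\omega_z\chi_z/\sqrt r$. Taking $g=v$ in (A.8) and applying Hölder's inequality proves the last bound in (A.6).

Hence $\|X_zv^z\|\le C(\|X_zv\|+V\chi_z)$. By (A.3),
$$EV^4\le2E\int^*\|X_zv^z\|^4dQ\le C+C\kappa^2EV^4.$$
Since $V\le Cp^{1/4}$, the expectation is finite, and $EV^4\le C$ for small $\kappa$.

For the second bound in (A.7), use (A.8) with $g=v^z$ and $h=Gu$. The square of its first term has $\nu$-integral at most $C(1+V^2)/r$. In the second term, note that $|h|_4\le Cp^{1/4}$. Replace $v^z$ by $v$, and then $B_y$ by $\phi_y''(X_y\theta)[X_yGa_z,\cdot]$. The error in the latter replacement is at most $C\{\|X_y(d_z-Ga_z)\|+\|X_yGa_z\|^2\}$. By Hölder's inequality, the two replacements together cost at most
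$$C\omega_zr^{-1}p^{1/4}\chi_z(\|X_zv\|+V\chi_z).$$
The square of this has $\nu$-integral at most $C(1+V^2)\sqrt p/r$.

What remains has the form $w^TGa_z$, where $w$ does not depend on $z$ and $\|w\|\le CV|h|_4$. By (A.2), its square has $\nu$-integral at most $C\|w\|^2/r\le CV^2\sqrt p/r$. ∎

**Lemma A.4.** *Let $\bar L_z=EL_z$ and $\bar\Lambda_z=E\Lambda_z$, with $z$ held fixed. Then*
$$\sup_zE\|L_z-\bar L_z\|^2\le Cr^{-1/2},\qquad E\int\|\Lambda_z-\bar\Lambda_z\|\,dQ\le Cr^{-1/6}.$$

***The proof of Lemma A.4.*** By (A.4) and (A.7), $\operatorname{Var}(c^TGu)\le Cr^{-1/2}$ for all unit $c$ and $u$. This gives the first bound.

The second concerns only the bounded case. For deterministic $\|a\|\le\lambda\varrho/4$, the proofs of the first bounds in (A.5) and (A.7) apply to $S_\xi+a$, whose zero has norm at most $\varrho/2$. Thus $\operatorname{Var}\{c^T\theta(\xi;a)\}\le C/r$.

Take $a=\tau X_z^Tf/\sqrt r$, with $\|f\|=1$ and $\tau=r^{-1/6}$. By (A.5),
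$$\big|2f^T\Lambda_zf-\tau^{-2}c^T\{\theta(\xi;a)+\theta(\xi;-a)-2\theta\}\big|\le C\tau V\chi_z^3.$$
This also holds for irregular $\xi$, where both sides vanish. Therefore
$$E|f^T(\Lambda_z-\bar\Lambda_z)f|\le C\{\tau^{-2}r^{-1/2}+\tau E(V\chi_z^3)\}.$$
Integrate over $z$ and use polarization in $f$. ∎

**Lemma A.5.** *Let $1\le T\le r$ and $\alpha_1=(s-2)/\{12(s-1)\}$. There are deterministic functions $g_z:\mathbb R^{2m}\to\mathbb R$, bounded by $CT^2$ together with their first two derivatives, such that $\hat g_z(\xi)=r^{-1/2}\omega_zg_z(X_z\theta,X_zv)$ satisfies*
$$\|DF-\hat g\|_*\le C(r^{-\alpha_1}+T^{-\alpha_1}).$$

***The proof of Lemma A.5.*** By Lemma A.2, regular pairs satisfy
$$\sqrt r\,D_zF/\omega_z=(X_zv)^Tf_z+\omega_zf_z^T\Lambda_zf_z+O(r^{-1/2}V\chi_z^3).\tag{A.9}$$
Since $\|\bar L_z\|\le C\kappa$, the map $f\mapsto\phi_z(t+\omega_z\bar L_zf)$ is a contraction with constant at most $1/2$. Its fixed point $\varphi_z(t)$ has first and second derivatives bounded by $C$. It satisfies $\|\varphi_z(t)\|\le C(e_z+\|t\|)$, and is bounded in the bounded case.

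Because $X_z\theta^z=X_z\theta+\omega_zL_zf_z+X_z(d_z-Ga_z)$, we have
$$\|f_z-\varphi_z(X_z\theta)\|\le C\big(\gamma_z\|L_z-\bar L_z\|+r^{-1/2}\chi_z^2\big).$$
Define
$$g_z^0(t,t')=t'^T\varphi_z(t)+\omega_z\varphi_z(t)^T\bar\Lambda_z\varphi_z(t).$$
By Lemma A.4 and Cauchy–Schwarz, (A.9) differs from $g_z^0(X_z\theta,X_zv)$ by at most $Cr^{-1/6}$ in $L^1(P\otimes Q)$. Both are bounded in $L^s(P\otimes Q)$, by (A.2), (A.7) and Lemma A.2. Interpolation bounds their $L^2$ distance by $Cr^{-\alpha_1}$.

Obtain $g_z$ by multiplying $g_z^0$ by $1\{e_z+\|\bar\Lambda_z\|\le T\}$ and by a smooth cutoff. The cutoff equals 1 for $\|(t,t')\|\le T$ and 0 for $\|(t,t')\|\ge2T$. The derivative bounds follow. The value at $(X_z\theta,X_zv)$ changes only on a set of $P\otimes Q$ measure at most $C/T^2$. By Hölder's inequality this costs at most $CT^{-(1-2/s)}\le CT^{-\alpha_1}$ in $L^2$. Finally, $r^{-1}\omega_z^2d\nu\le K\,dQ$. ∎

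### A.2 The proofs of the theorems

***The proof of Theorem 2.1.*** This proof does not use the lemmas. Write $S(\theta)=S_r(\beta_0+\theta)$, with negative Jacobian $J(\theta)$. Put $w_i=r\delta_i/(n\pi_i)\le K$ and $\bar\ell_i=1+\|\psi_i\|$. By (C5), the first two derivatives of $\psi_i(t)$ are at most $C\bar\ell_i$ for $\|t\|\le1$. For a unit vector $u$, define
$$W=\frac1r\sum_iw_i\bar\ell_iX_i^TX_i,\qquad W_u=\frac1r\sum_iw_i\bar\ell_i\|X_iu\|X_i^TX_i.$$
Summing variances shows that $J(0)-H$, $W-EW$ and $W_u-EW_u$ all have mean squared Frobenius norm at most $Cp^2/r$. Similarly,
$$E\|\{J(0)-H\}^Tu\|^2\le C\kappa,\qquad\|M\|\le C/r,\qquad\|EW\|\le C.$$
Applying Cauchy–Schwarz to each column gives
$$\|EW_u\|_F^2\le Cn^{-1}\sum_iE\|X_iu\|^2\|X_i\|_F^2\le Cp.$$

Choose $\epsilon\to0$ with $\epsilon^2r/p^2\to\infty$. On the ball $\|\theta\|\le\epsilon/\sqrt p$,
$$\|J(\theta)-H\|\le C\epsilon\|W\|+\|J(0)-H\|=o_p(1).$$
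Also $\|S(0)\|=O_p(\sqrt\kappa)=o_p(\epsilon/\sqrt p)$. By (A.1), on an event $\mathcal A$ of probability tending to one, the ball contains a unique zero $\hat\theta$, and $\|\hat\theta\|=O_p(\sqrt\kappa)$.

Set $\hat\theta=0$ off $\mathcal A$, and let $\Omega=E\hat\theta\hat\theta^T$. On $\mathcal A$,
$$|u^T\{H\hat\theta-S(0)\}|\le|u^T\{J(0)-H\}\hat\theta|+C\hat\theta^TW_u\hat\theta.$$
Split $W_u$ into its mean and its fluctuation, and use $\|\hat\theta\|^2\le\epsilon^2/p$. This gives
$$E\big[|u^T\{H\hat\theta-S(0)\}|^2;\mathcal A\big]\le C\Big(\frac{\epsilon^2}r+\frac{\epsilon^4}r+\frac{\epsilon^2}p\|EW_u\|_F^2\|\Omega\|\Big)\le C\epsilon^2\Big(\frac1r+\|\Omega\|\Big).$$
Taking the supremum over $u$ yields $\|\Omega\|\le C/r+C\epsilon^2\|\Omega\|$, so $\|\Omega\|\le C/r$. The last display is therefore $o(1/r)$.

The Lyapunov sum of order $s$ for $\sqrt r\,u^TS(0)$ is at most $C\kappa^{s/2-1}\to0$. Taking $u$ parallel to $M^{-1/2}c$ proves (2.2).

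Finally, $S$ is linear in the entries of $\bar R^{-1}$. Each coefficient function is $O_p(\sqrt\kappa)$ at zero, and has Jacobian at most $C\|W\|$ on the ball. Using $\tilde R$ thus changes $J$ by $o_p(1)$, and changes $S(0)$ and $S(\hat\theta)$ by $O_p(\kappa)$. By (A.1), the root moves by $O_p(\kappa)=o_p(r^{-1/2})$. ∎

***The proof of Theorem 2.3.*** We prove this before Theorem 2.2, which uses it. We have $E\|\theta\|^2\le C\kappa$, and $E\|\{J_\xi(0)-H\}^Tu\|^2\le C\kappa$ for unit $u$. In the bounded case, (A.3) and $\|X_zd_z\|\le C\kappa$ give
$$E|\theta|_4^4\le2E\int^*\|X_z\theta^z\|^4dQ\le C\kappa^2.$$
For regular $\xi$,
$$H\theta=S_\xi(0)-\{J_\xi(0)-H\}\theta+\mathcal R_0.$$
Here $\mathcal R_0=0$ in the linear case, and $\|\mathcal R_0\|\le C|\theta|_4^2$ otherwise. Multiply by $u^T$ and take expectations. Since $ES_\xi(0)=0$, Cauchy–Schwarz and Lemma A.1 give $\|b\|\le C\kappa$.

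Let $v_0=H^{-1}c$. For regular $\xi$, we have $v-v_0=G^T\{H-J_\xi(\theta)\}^Tv_0$. The vector $\{J_\xi(\theta)-J_\xi(0)\}^Tv_0$ vanishes in the linear case, and otherwise has norm at most $C|\theta|_4|v_0|_4$. As $E|v_0|_4^4\le C$, we obtain $E\|v-v_0\|^2\le C\kappa$.

The variable $F_0=\sqrt r\,v_0^TS_\xi(0)$ has variance $rc^T\Sigma c\in[C^{-1},C]$. By (A.6),
$$\frac{\sqrt r}{\omega_z}D_z(F-F_0)=\{X_z(v-v_0)\}^T\phi_z(0)+(X_zv)^T\{f_z-\phi_z(0)\}+O(\chi_z^2),$$
and $\|f_z-\phi_z(0)\|\le C(\|X_z\theta\|+\kappa\gamma_z)$. Each term has mean square at most $C\kappa$ under $P\otimes Q$. Thus $\operatorname{Var}(F-F_0)\le C\kappa$ by (A.4). This proves the bound on $\Sigma^*-\Sigma$. It also gives $C^{-1}I\preceq r\Sigma^*\preceq CI$ for small $\kappa_0$.

For regular $\xi$,
$$r\hat\sigma_c^2=r^{-1}\sum_{z\in\xi}\omega_z^2\{(X_zv)^T\phi_z(X_z\theta)\}^2.$$
Let $\hat s^2$ be the same sum with $(v,\theta)$ replaced by $(v_0,0)$. By (A.3) and the triangle inequality, the square roots of the two sums differ in mean square by at most
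$$CE\int^*\omega_z\{(X_zv^z)^Tf_z-(X_zv_0)^T\phi_z(0)\}^2dQ\le C\kappa.$$
Here we used the preceding estimates and $\|X_z(v^z-v)\|\le C\sqrt\kappa(\|X_zv\|+V\chi_z)$. The von Bahr–Esseen inequality gives $E|\hat s^2-rc^T\Sigma c|^{s/2}\le Cr^{1-s/2}$, which completes the proof. ∎

***The proof of Theorem 2.2.*** Existence and uniqueness follow from Lemma A.1. It remains to approximate the law of $F$, whose variance $\sigma^2$ lies in $[C^{-1},C]$. By (A.7),
$$\|DF\|_*\le C,\qquad\big\|\min(|DF|,|DF|^2)\big\|_*^2\le Cr^{1-s/2}.\tag{A.10}$$

*Step 1: a covariance identity.* For $t\in[0,1]$, couple two copies $\xi,\xi'$ as follows. Independently for each label, its two states coincide with probability $t$ and are drawn independently otherwise. Let $I_i$ indicate that label $i$ is absent from both, so that $EI_i\ge1/4$. Define
$$\mathcal C(g,g')=\sum_i\frac{I_i}{EI_i}\Big(\int gg'\,d\nu_i-\int g\,d\nu_i\int g'\,d\nu_i\Big).$$
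Each bracket is a covariance. So $|\mathcal C(g,g')|$ is at most four times the product of the $L^2(\nu)$ norms over the labels with $I_i=1$.

For square-integrable $\tilde F$, differentiate $E\tilde F(\xi)F(\xi')$ in $t$. Label $i$ contributes the expectation of the bracket evaluated at $D\tilde F(\xi_{-i})$ and $DF(\xi'_{-i})$. These are independent of $I_i$, so
$$\operatorname{Cov}(\tilde F,F)=\int_0^1E\,\mathcal C\{D\tilde F(\xi),DF(\xi')\}\,dt.\tag{A.11}$$

*Step 2: concentration.* Let $Z_t=\mathcal C\{\hat g(\xi),\hat g(\xi')\}$. With the $I_i$ held fixed, $Z_t=\Theta(\theta,v,\theta',v')$ for a function $\Theta$ on $\mathbb R^{4p}$. By Lemma A.5 and (A.2), $\Theta$, its gradient and its Hessian are bounded by $CT^4$.

Suppose that a label absent from both copies is inserted into one or both. One term of $\mathcal C$ disappears, and it has size at most $CT^4/r$. The argument of $\Theta$ moves by $\zeta$. Each half of $\zeta$ is either zero or $\zeta_z=(d_z,v^z-v)$ for the corresponding copy. The squared change in $Z_t$ is at most
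$$C|\nabla\Theta^T\zeta|^2+CT^8\{\min(\|\zeta\|^2,\|\zeta\|^4)+r^{-2}\}.$$
The gradient is evaluated before the insertion, so it depends on neither the inserted label nor the inserted records. Apply Efron–Stein to the independent pairs of states, conditioning on $I_i=1$ as in (A.3). We obtain
$$\operatorname{Var}Z_t\le CT^8\Big\{E\sup_{\|u\|=1}\int^*|u^T\zeta_z|^2d\nu+E\int^*\min(\|\zeta_z\|^2,\|\zeta_z\|^4)\,d\nu+\frac1r\Big\}.$$
The first term is at most $Cr^{-1/2}$ by (A.7). In the second, bound the minimum by $\|\zeta_z\|^s$ on regular pairs, and use (A.6) and $EV^4\le C$. Hence
$$\operatorname{Var}Z_t\le CT^8(r^{-1/2}+r^{1-s/2}).\tag{A.12}$$

*Step 3: Stein's method.* Put $\bar F=F-EF$. The Wasserstein distance from $\bar F$ to $N(0,\sigma^2)$ is at most the supremum of
$$|E\{\sigma^2f'(\bar F)-\bar Ff(\bar F)\}|$$
over $f$ with $|f'|\le1/\sigma$ and $|f''|\le2/\sigma^2$ (Chen et al. 2011, Lemma 2.4). For such $f$,
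$$|D_zf(\bar F)-f'(\bar F)D_zF|\le C\min(|D_zF|,|D_zF|^2).$$
Apply (A.11) to $\tilde F=f(\bar F)$ and to $\tilde F=F$. By (A.10) and Lemma A.5,
$$E\bar Ff(\bar F)=\int_0^1E\{f'(\bar F)Z_t\}\,dt+O(\epsilon),\qquad\sigma^2=\int_0^1EZ_t\,dt+O(\epsilon),$$
where $\epsilon=r^{-\alpha_1}+T^{-\alpha_1}+r^{(2-s)/4}$. By (A.12), the Wasserstein distance is at most
$$C\epsilon+CT^4\big(r^{-1/4}+r^{(2-s)/4}\big).$$
With $T=r^{(s-2)/40}$, every term is a negative power of $r$. The Kolmogorov distance is at most $C$ times the square root of the Wasserstein distance. No constant depends on $c$, and $\tilde\beta=\beta_0+\theta$ whenever $\xi$ is regular. ∎

***The proof of Corollary 2.4.*** Theorems 2.2 and 2.3 show that the standardized contrast is within Kolmogorov distance $C(r^{-\alpha}+\sqrt\kappa)$ of $N\{c^Tb/(c^T\Sigma c)^{1/2},1\}$. This gives the equivalence. For the average, use
$$p^{-1}\sum_j\sqrt r\,|c_j^Tb|\le\sqrt{r/p}\,\|b\|\le C\sqrt\kappa.\qquad∎$$

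***The proof of Theorem 3.1.*** Given the pilot, $\pi_i$ depends only on $(X_i,Y_i)$. It satisfies $\rho\ell_ir/n\le\pi_i\le1/2$ and $\sum_iE\pi_i\le Kr$. Only the lower bound on $M$ remains.

For unit $u$, put $q_i=u^TX_i^T\psi_i$. The average second moment of the $q_i$ is at least $1/K$, and their average $s$th absolute moment is at most $C$. By Hölder's inequality, $n^{-1}\sum_iE|q_i|\ge1/C$. Cauchy–Schwarz then gives
$$C^{-2}\le\Big(\frac1n\sum_iE|q_i|\Big)^2\le(u^TMu)\sum_iE\pi_i\le Kr\,u^TMu.\qquad∎$$

***The proof of Theorem 4.1.*** *Part 1.* The weight takes values $\omega_+<\omega_-$ at $\varepsilon=2$ and $\varepsilon=-1$ respectively. Let $\theta^-$ and $G^-$ be computed from $\xi_{-1}$, and put $L=x_1^TG^-x_1/r$. Since $\|x_1\|^2=p$, we have $\kappa/C\le L\le C\kappa$ when $\xi_{-1}$ is regular.

The first coordinate of (2.1) says that the weighted residuals sum to zero. Take expectations, and use the equality in (A.3) and the Sherman–Morrison formula. This gives
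$$E\,\frac{\varepsilon_1-x_1^T\theta^-}{1+\omega_1L}=O(r^{-2}).$$
The error $\varepsilon_1$ is independent of $L$, so
$$E\frac{\varepsilon_1}{1+\omega_1L}=\frac23E\Big(\frac1{1+\omega_+L}-\frac1{1+\omega_-L}\Big)\ge\frac\kappa C.$$
Since $Ex_1=\mathbf e_1$ and $E\|\theta^-\|\le C\sqrt\kappa$,
$$E\frac{x_1^T\theta^-}{1+\omega_1L}=E\theta_1^-+O(\kappa^{3/2}).$$
By (A.7) and exchangeability of the labels, $b_1-E\theta_1^-=O(1/n)=o(\kappa)$. Hence $b_1\ge\kappa/C$ for small $\kappa_0$ and large $r$.

Here $H=I$ and $M$ is a multiple of $I$. By Theorem 2.2, (2.2) for $c=\mathbf e_1$ forces $\sqrt r\,b_1\to0$, and so $p^2/r\to0$. The converse is Theorem 2.1.

*Part 2.* Here $\Sigma=I/r$. Let $u$ be the $j$th column of the subsample design, and let $\Pi$ project onto the orthogonal complement of the other columns. The design has full rank with probability tending to one. Given a full-rank design, $\tilde\beta_j-\beta_{0j}$ is $N\{0,1/(u^T\Pi u)\}$.

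The entries of $u$ are random signs independent of $\Pi$. So, given $\Pi$, the form $u^T\Pi u$ has mean $\operatorname{tr}\Pi$ and variance at most $2\operatorname{tr}\Pi$. As $\operatorname{tr}\Pi=|\xi|-p+1$ with probability tending to one, $u^T\Pi u/r\to1-\kappa$ in probability.

*Part 3.* Let $\theta$, $G$ and $b$ refer to Case 1. The number $N$ of added individuals that are selected is independent of $(\theta,G)$, and converges in law to Poisson$(1)$. By the Sherman–Morrison formula,
$$\tilde\beta_1-\beta_{01}=\frac{\theta_1}{1+Nr^{-1/2}G_{11}}+O_p(r^{-3/4}).$$
The proof of Lemma A.4 shows that $\operatorname{Var}G_{11}\to0$. Therefore
$$\sqrt r(\tilde\beta_1-\beta_{01}-b_1)=\sqrt r(\theta_1-b_1)-Nb_1EG_{11}+o_p(1).$$
By Theorem 2.2 and Part 1, a subsequence converges in law to $\sigma Z-\gamma N_\infty$. Here $\sigma,\gamma>0$, and $Z\sim N(0,1)$ and $N_\infty\sim$ Poisson$(1)$ are independent. This limit has third cumulant $-\gamma^3\ne0$. By the convergence of types theorem, no other centering and scaling can give a standard normal limit. ∎
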